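# Skewness Is Stablest: An Optimal Approach to Noise-Robust Laplacian Canonization

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian canonization assigns a sign or a basis to each eigenspace of a graph without using the node order. A small perturbation can still reverse the assigned sign. We ask which canonization does this least often, and answer the question asymptotically for isotropically random eigenvectors orthogonal to the constant vector. If an eigenvector has overlap $\rho$ with its perturbation, the least possible flip probability is $\arccos(\rho^3)/\pi$, and the sign of the third moment is essentially the only rule that attains it. Maximal Axis Projection (MAP), in contrast, flips with probability tending to $1/2$. If the rule may consult $o(n)$ other eigenvectors, the optimum becomes $\arccos(\rho\rho_1^2)/\pi$, where $\rho_1$ is the largest overlap available. The same law governs the choice of a direction in an eigenspace of any fixed dimension. A simple algorithm attains these optima and canonizes every eigenspace that MAP does.

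## 1 Introduction

Laplacian eigenvectors are a standard positional encoding for graphs, but an eigensolver returns them in an arbitrary sign or basis. Ma, Wang and Wang [1] remove this freedom during pre-processing. Their main algorithm, MAP, generically makes the entry of largest magnitude positive. A second algorithm, in their appendix, makes the first nonzero odd power sum positive. Both canonize exactly the vectors that are not a permutation of their own negative, and only MAP is extended to bases.

Canonizability therefore cannot separate the two algorithms, but robustness can. If two nearly equal graphs receive opposite signs, the network must again learn the symmetry that canonization was meant to remove. Later work shows that discontinuities are often unavoidable [4], relates them to generalization [5], and measures them empirically [6]. To our knowledge, it neither determines how rare they can be nor identifies a best rule. Appendix A discusses related work.

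**Table 1.** Expected change of direction (drift) of the first canonical vector as $n\to\infty$, when an eigenspace turns by an angle $\theta$. For signs, the drift is $\pi$ times the flip probability.

| Method | Permutation equivariant | Fixed $\theta>0$ | Very small $\theta$ |
|---|---|---|---|
| Project a fixed axis | no | $\theta$ | $\theta$ |
| MAP [1] | yes | $\pi/2$ | $\Omega(\theta\sqrt{\log n})$ |
| PAP (this work) | yes | $\arccos(\cos^3\theta)$ | $\sqrt3\,\theta$ |
| Lower bound (this work) | yes | $\arccos(\cos^3\theta)$ | $\sqrt3\,\theta$ |

Our contributions are the following.

- We determine the least drift over all measurable canonizations, including those that use other eigenvectors.
- For a single eigenspace, we show that the optimizer is asymptotically unique and remains optimal for arbitrarily small noise.
- We give an optimal algorithm, Power Axis Projection (PAP), which extends the power-sum rule of [1] to bases.

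## 2 Benefits and Challenges of Maximal Axis Projection

The nonconstant eigenvectors of the combinatorial Laplacian of a connected graph are orthogonal to the all-ones vector $\mathbf 1$. For regular graphs the same holds for the normalized Laplacian. We call $U\in\mathbb R^{n\times k}$ a **frame** if its columns are orthonormal and orthogonal to $\mathbf 1$. Its rows are $u_1,\dots,u_n\in\mathbb R^k$. Matrix norms are operator norms, and limits are taken as $n\to\infty$. Proofs are in Appendix B.

**Axis projection.** Let $U$ span one eigenspace of dimension $d$, and put $P=UU^\top$ and $\alpha_i=|Pe_i|=|u_i|$. MAP groups the axes by the value of $\alpha_i$. The summary vector of a group is its indicator plus a multiple of $\mathbf 1$. MAP projects these vectors to the eigenspace and orthonormalizes them in decreasing order of $\alpha_i$. We write its output as $UQ(U)$ with $Q(U)\in O(d)$.

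**The rotation model.** Fix $d$, let $[U,W]$ be a uniformly random frame with $2d$ columns, and put
$$U_\theta=U\cos\theta+W\sin\theta.$$
This turns the eigenspace by the angle $\theta$ in a random direction. Noise levels are always taken in $(0,\pi/2]$.

**Instability of MAP.** MAP relies on a few extreme rows, and weak noise changes which rows these are.

**Theorem 1.** *If $\theta_n\sqrt{\log n}\to\infty$, then $Q(U_0)$ and $Q(U_{\theta_n})$ converge jointly in law to independent Haar matrices. Moreover, there is $c=c(d)>0$ such that, for large $n$ and all $\theta$, the expected angle between corresponding columns of $Q(U_0)$ and $Q(U_\theta)$ is at least $c\min\{1,\theta\sqrt{\log n}\}$.*

At any fixed noise level, MAP is thus asymptotically no more consistent than a random choice.

## 3 Optimally Stable Laplacian Canonization

We address three questions.

1. How should stability be measured for both signs and bases? (Section 3.1)
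2. What is the best possible stability, and which rules attain it? (Section 3.2)
3. Can it be attained without canonizing fewer eigenspaces? (Section 3.3)

### 3.1 Definition of Drift

Let $U=[U_{(1)},\dots,U_{(m)}]$ be a frame with $k$ columns, whose block $b$ spans an eigenspace of dimension $d_b$. Put $P_b=U_{(b)}U_{(b)}^\top$, and fix a target block $a$.

**Definition 1.** A **rule** is a measurable map $s$ from frames to unit vectors of $\mathbb R^{d_a}$, defined on an invariant set of full measure, such that
$$s(\Pi UQ)=Q_a^\top s(U)$$
for all permutation matrices $\Pi$ and all block-diagonal orthogonal matrices $Q=\operatorname{diag}(Q_1,\dots,Q_m)$.

Equivalently, $U_{(a)}s(U)$ is a basis-invariant, permutation-equivariant choice of a unit eigenvector. Each vector of a canonical basis defines a rule. We compare $U$ with a perturbed frame $U'$ under two assumptions.

**Assumption 1 (isotropy).** $(OU,OU')$ has the law of $(U,U')$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$.

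**Assumption 2 (overlap).** We have $k=o(n)$ and $\|U^\top U'-R\|\to0$ in probability, where $R=\operatorname{diag}(\rho_1I_{d_1},\dots,\rho_mI_{d_m})$ and $0\le\rho_b\le\rho_1<1$. The numbers $d_1,d_a,\rho_1,\rho_a$ are fixed. The other blocks may depend on $n$.

Block 1 is thus the most stable one, and $a=1$ is allowed.

**Definition 2.** The **drift** of two rules is $\Delta(s,s')=\mathbb E\,\angle(s(U),s'(U'))$. We put $\Delta(s)=\Delta(s,s)$, and write $\Delta_\theta$ in the rotation model.

The two canonical eigenvectors have inner product $\rho_a\cos\angle(s(U),s(U'))+o_P(1)$. Drift therefore measures the movement that the canonization adds to that of the eigenspace. For $d_a=1$, $\Delta(s)/\pi$ is the flip probability.

### 3.2 Theoretical Properties of Drift

**Theorem 2 (lower bound).** *Under Assumptions 1 and 2,*
$$\liminf_{n\to\infty}\ \inf_{s,s'}\Delta(s,s')\ \ge\ \arccos(\rho_a\rho_1^2).$$

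**Remark.** No regularity or efficiency is assumed. The proof is uniform over overlap matrices near $R$. By conditioning, the bound therefore extends to rules that read random seeds or eigenvalues, provided that Assumption 1 holds given this information.

The three factors have a simple origin. Centering fixes the first moments of the rows, and orthonormality fixes the second moments. A symmetric rule must use moments of order at least three, and one factor must come from block $a$. This suggests the rule
$$s^*(U)\ \propto\ U_{(a)}^\top\operatorname{diag}(P_1),$$
where $\operatorname{diag}(P_1)\in\mathbb R^n$ is the vector of diagonal entries.

**Theorem 3 (optimality).** *Under Assumptions 1 and 2, $s^*$ is a rule for large $n$, and $\Delta(s^*)\to\arccos(\rho_a\rho_1^2)$.*

Other eigenvectors help only if they are more stable, and then the most stable eigenspace provides all the benefit. For a lone eigenvector, $s^*(u)=\operatorname{sgn}\sum_iu_i^3$.

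**Theorem 4 (uniqueness).** *Under Assumptions 1 and 2, let $m=1$ and $\rho=\rho_1>0$. If rules $s_n$ satisfy $\Delta(s_n)\to\arccos(\rho^3)$, then*
$$\min_{\sigma=\pm1}\mathbb E\,\angle(s_n(U),\sigma s^*(U))\to0.$$

An additive error says little when the noise vanishes, so we also prove a multiplicative statement. Let $\psi(\theta)=\arccos(\cos^3\theta)$, so that $\psi(\theta)\sim\sqrt3\,\theta$ as $\theta\to0$.

**Theorem 5 (all noise levels).** *In the rotation model, both $\inf_{s,s'}\Delta_\theta(s,s')/\psi(\theta)$ and $\Delta_\theta(s^*)/\psi(\theta)$ tend to $1$, uniformly in $\theta\in(0,\pi/2]$.*

### 3.3 PAP: A Practical Algorithm with Optimal Drift

**Step 1. Project powers.** For an eigenspace with projector $P$, compute
$$y_l=P\,(\alpha_1^{2l},\dots,\alpha_n^{2l})^\top,\qquad l=0,1,\dots,n-1,$$
with $0^0=1$. If a more stable eigenspace $P_1$ is available, put $P\operatorname{diag}(P_1)$ at the front of this list.

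**Step 2. Orthonormalize.** Apply Gram–Schmidt to the list, skipping vectors in the span of their predecessors. PAP succeeds if this yields $d$ vectors.

For $d=1$ we have $y_l=(\sum_iu_i^{2l+1})u$, which recovers the power-sum algorithm of [1]. On frames $y_0=0$, so the first output is almost surely the one given by $s^*$.

**Theorem 6.** *PAP is basis invariant and permutation equivariant, and it succeeds on every eigenspace on which MAP succeeds. In the rotation model with $n\ge d(2d+1)$, it succeeds almost surely, and its $l$-th output has drift at most $(2l^2+2l-1)\theta$.*

Unlike that of MAP, the entire basis therefore moves by $O_d(\theta)$ on average, independently of $n$. PAP takes $O(nd^2)$ arithmetic operations generically and $O(n^2d)$ in the worst case.

## 4 Evaluation on Random Graphs

For a symmetric matrix $B$ with $B\mathbf 1=0$ and $\|B\|<n$, the matrix $\mathbf 1\mathbf 1^\top/n+B/n^2$ defines a regular graph with loops and positive weights. Its nonconstant Laplacian eigenvectors are those of $B$. Let $G,G'$ be independent GOE matrices on $\mathbf 1^\perp$, scaled to have limiting spectrum $[-2,2]$.

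**Perturbed weights.** Take $B=G$ and $B'=\sqrt{1-\varepsilon^2}\,G+\varepsilon G'$. Choose any $\varepsilon\in(0,1]$ and any eigenvalue index, both possibly depending on $n$. Let $\theta$ be the angle between the two corresponding eigenlines. Given $\theta$ and both spectra, the eigenvectors follow the rotation model. By Theorem 5, skewness flips with probability $(1+o(1))\mathbb E\psi(\theta)/\pi$. No rule reading that eigenvector and the spectrum improves on this by more than a factor $1+o(1)$.

**Two observations of one graph.** Take $B=B_0+G$ and $B'=B_0+G'$. Here $B_0$ has fixed nonzero eigenvalues $\gamma_1>\dots>\gamma_m>1$ and a uniformly random frame of eigenvectors $v_b$. By [10], the top eigenvectors satisfy $\langle U_{(b)},v_c\rangle^2\to\delta_{bc}(1-\gamma_b^{-2})$. Orient $U_{(b)}$ and $U'_{(b)}$ towards $v_b$. Given $B_0$, the components of $U$ and $U'$ orthogonal to all $v_c$ are independent and isotropic, so their inner products vanish in the limit. Both assumptions then hold with $\rho_b=1-\gamma_b^{-2}$.

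**Table 2.** Limiting flip probabilities for $\rho_a=0.9$ and $\rho_1=0.99$, computed from the theorems.

| MAP | Own skewness | PAP using $P_1$ (optimal) |
|---|---|---|
| 50% | 24.0% | 15.6% |

## 5 Conclusion

Canonizations that succeed on the same inputs can differ greatly in robustness. For isotropic eigenvectors, skewness is the stablest rule, while MAP is asymptotically as unstable as a random choice. Our results are asymptotic. They do not cover localized eigenvectors, such as many in molecular graphs, or rules that read the whole graph. The exact optimum concerns one direction per eigenspace, and the best constants for a complete basis with $d\ge2$ remain open.

# Appendix

## A Related work

**Laplacian Canonization.** Axis projections, odd power sums, and the use of one eigenvector to orient another all come from [1]. Subsequent algorithms canonize more eigenspaces [2] or all graphs with simple spectrum [3]. Their guarantees concern exact inputs.

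**Continuity.** Dym, Lawrence and Siegel [4] prove topological obstructions to continuous canonicalization. Sverdlov et al. [5] compare canonizations through covering numbers. Sanchez et al. [6] prove almost-everywhere local Lipschitz continuity for a point cloud algorithm and report empirical flip rates.

**Third Moments.** Orienting principal axes by third moments is classical [11] and serves as a baseline in [5]. For $m=1$, $s^*$ is the direction of the skewness vector of [12]. What we add is its optimality and uniqueness, and the exact value of consulting other eigenspaces.

**Noise Stability.** Borell's theorem [7] gives the benchmark $\arccos\rho$ without permutation symmetry. Lemma 3 is the invariance argument of [9]. Viewing symmetric statistics as functions of Gaussian sums goes back to [13], and the isoperimetric cost of permutation symmetry is studied for tilings in [14]. For single vectors, exact and Gaussian overlaps are compared in [8] using spherical harmonics. Lemma 1 treats frames of growing size, using the standard discrepancy bound for Hadamard matrices. We also borrow hyperplane rounding [15] and subadditivity along circles [16]. Theorem 1 rests on the asymptotic independence of Gaussian extremes [18].

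## B Proofs

For $X\in\mathbb R^{n\times k}$, center the columns to get $\bar X$ and apply Gram–Schmidt. This gives a frame $\Omega(X)=\bar XL^{-1}$, where $L$ is upper triangular with positive diagonal. If $X$ is standard Gaussian, $\Omega(X)$ is uniform. The rows of $X$ are denoted $x_i$.

For unit vectors $\xi,\xi'$ and a uniformly random unit vector $\omega$,
$$\mathbb E_\omega\operatorname{sgn}\langle\omega,\xi\rangle\operatorname{sgn}\langle\omega,\xi'\rangle=1-\tfrac2\pi\angle(\xi,\xi').\tag{1}$$

In the rotation model, the law of $(U_t,U_{t'})$ depends only on $|t-t'|$. The triangle inequality, with $s$ and $s'$ used alternately, gives for integers $l\ge1$
$$\Delta_{2l\theta}(s)\le2l\,\Delta_\theta(s,s').\tag{2}$$

Let $T_r$ be the Gaussian noise operator and $\beta(r)=\frac2\pi\arcsin r$. We use two published results about functions $f:\mathbb R^p\to[-1,1]$ with Gaussian mean zero.

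- **(B1)** [7] For $0\le r<1$, $\langle f,T_rf\rangle\le\beta(r)$.
- **(B2)** [8, Corollary 1.9] For $0<r<1$ and $\eta>0$ there is $\delta>0$, independent of $p$, with the following property. If $\langle f,T_rf\rangle\ge\beta(r)-\delta$, then $f$ is within $\eta$ in $L^1$ of the $\pm1$ indicator of a half-space.

### B.1 Proof of Theorem 1

Almost surely the row norms are distinct, and $P\mathbf 1=0$. So $Q(U)$ is the Gram–Schmidt orthonormalization of the $d$ longest rows.

Take $[U,W]=\Omega([X,Y])$ with $X,Y$ independent and standard Gaussian, and put $X'=X\cos\theta+Y\sin\theta$. The rows of $\sqrt nU_0$ and $\sqrt nU_\theta$ differ from those of $X$ and $X'$ by $O_P(\sqrt{\log n/n})$, uniformly over rows. The gaps between the $d+1$ largest of $n$ independent $\chi^2_d$ variables converge in law to positive variables. We may therefore work with the longest rows of $X$ and $X'$.

Fix $\lambda>0$ and choose $h$ with $n\Pr(|x_1|>h)=\lambda$, so that $h^2\sim2\log n$. Given $|x_1|>h$, we have $|x_1|^2=h^2+O_P(1)$, and hence
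$$|x_1'|^2=h^2-h^2\sin^2\theta+O_P(1+h\sin\theta).$$
Since $h\sin\theta_n\to\infty$, this is below $h^2$ with probability tending to one. Thus $I=\{i:|x_i|>h\}$ and $I'=\{i:|x_i'|>h\}$ satisfy $\mathbb E|I\cap I'|\to0$.

Rotating each pair $(x_i,x_i')$ by an independent Haar matrix preserves the joint law. So, given all row norms with $I\cap I'=\varnothing$, the directions of $x_i$ for $i\in I$ and of $x_i'$ for $i\in I'$ are independent and uniform. The limiting probability that $|I|,|I'|\ge d$ tends to one as $\lambda\to\infty$. Gram–Schmidt is almost everywhere continuous and maps independent uniform directions to a Haar matrix. This proves the first claim.

Consequently there is $C$ such that, for large $n$, every column has drift at least $1$ whenever $\theta\ge\theta_0:=C/\sqrt{\log n}$. For $\theta<\theta_0$, apply (2) with $2l\theta\in[\theta_0,3\theta_0]$ to get drift at least $\theta/(3\theta_0)$. ∎

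### B.2 Proof of Theorem 2

We first show that only the limiting overlap matters, even for discontinuous rules. Let $f,f'$ map frames to $[-1,1]$. For frames $V,V'$ with $V^\top V'=S$, put
$$\varphi(S)=\mathbb E\,f(OV)f'(OV'),$$
where $O$ is a Haar orthogonal matrix fixing $\mathbf 1$. This depends only on $S$, because pairs with the same Gram matrix differ by such a matrix.

**Lemma 1.** *Let $q$ be a power of two with $k(q+3)\le n-1$. If $\|S_\pm\|\le\tau<1$ and $\|S_+-S_-\|\le(1-\tau)/\sqrt q$, then $|\varphi(S_+)-\varphi(S_-)|\le4/\sqrt q$.*

*Proof.* Write $S_\pm=S\pm E$. By the singular value decomposition, $S=A^\top A'$ and $E=B^\top B'$ for square matrices with $\|A\|^2=\|A'\|^2=\|S\|$ and $\|B\|^2=\|B'\|^2=\|E\|$.

Let $K$ be the Sylvester Hadamard matrix of order $q$. It has norm $\sqrt q$, and its entries sum to $q$. The vectors $z_i=q^{1/4}e_i$ and $z_j'=q^{-1/4}Ke_j$ have squared length $\sqrt q$ and satisfy $\langle z_i,z'_j\rangle=K_{ij}$. In a subspace of $\mathbf 1^\perp$ of dimension $k(q+3)$, define
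$$V_i=\begin{pmatrix}A\\ z_i\otimes B\\ C\\0\end{pmatrix},\qquad V_j'=\begin{pmatrix}A'\\ z_j'\otimes B'\\0\\C'\end{pmatrix},$$
where $C=(I-A^\top A-\sqrt q\,B^\top B)^{1/2}$, and $C'$ is defined likewise. The square roots exist by hypothesis. These are frames with $V_i^\top V_j'=S+K_{ij}E$. For every $O$,
$$\Big|\sum_{i,j}K_{ij}f(OV_i)f'(OV_j')\Big|\le q^{3/2}.$$
The expectation of the sum is $\frac{q^2}2(\varphi(S_+)-\varphi(S_-))+\frac q2(\varphi(S_+)+\varphi(S_-))$, and the claim follows. ∎

Under Assumption 1, $\mathbb Ef(U)f'(U')=\mathbb E\varphi(U^\top U')$. As $q$ can be arbitrarily large, Assumption 2 and Lemma 1 give
$$\mathbb Ef(U)f'(U')=\varphi(R)+o(1),\quad\text{uniformly in }f,f'.\tag{3}$$

We may thus use the **Gaussian model** $(\Omega(X),\Omega(X'))$, where $X'=XR+Y(I-R^2)^{1/2}$ and $X,Y$ are independent standard Gaussian matrices. It satisfies Assumption 1. By Bartlett's decomposition, $L$ has independent standard Gaussian entries above the diagonal and $L_{cc}\sim\chi_{n-c}$. For $k=o(n)$, standard norm bounds for Gaussian matrices give $\|L/\sqrt n-I\|\to0$ and $\|\bar X^\top\bar X'/n-R\|\to0$ in probability. So it also satisfies Assumption 2.

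Fix a rule $s$ and a unit vector $\omega$, and put $F(X)=\operatorname{sgn}\langle\omega,s(\Omega(X))\rangle$. This function changes sign when the columns of block $a$ are negated. It is invariant under

- permutations of the rows,
- adding a multiple of $\mathbf 1$ to any column, and
- right multiplication by upper triangular matrices with positive diagonal.

Expand $F=\sum_A\widehat F(A)H_A$ in orthonormal Hermite polynomials. Here $A\in\mathbb N^{n\times k}$ has rows $A_i$ and total degree $|A|$, and $H_A(X)=\prod_iH_{A_i}(x_i)$. With $F'$ defined in the same way from $s'$,
$$\mathbb EF(X)F'(X')=\sum_AR^A\widehat F(A)\widehat{F'}(A),\qquad R^A=\prod_{i,c}R_{cc}^{A_{ic}}.\tag{4}$$

**Lemma 2.** *For fixed $D$, the sum of $\widehat F(A)^2$ over all $A$ with $|A|\le D$ that have a row of degree $1$ or $2$ is $O_D(k/n)$.*

*Proof.* Let $\epsilon_{ic}$ denote a unit multi-index. The derivative $\partial_{ic}$ and its Gaussian adjoint act on coefficients by
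$$\widehat{\partial_{ic}F}(B)=\sqrt{B_{ic}+1}\,\widehat F(B+\epsilon_{ic}),\qquad\widehat{\partial^*_{ic}F}(B)=\sqrt{B_{ic}}\,\widehat F(B-\epsilon_{ic}),$$
and multiplication by $X_{ic}$ is $\partial_{ic}+\partial_{ic}^*$. Since $\|F\|_2\le1$,
$$\sum_{|B|\le D-1}\sum_{i,c}\widehat{\partial_{ic}F}(B)^2\le D,\qquad\sum_{|B|\le D-2}\sum_{i,p,c}\widehat{\partial_{ip}\partial_{ic}F}(B)^2\le D^2.\tag{5}$$
The two continuous invariances give $\sum_i\partial_{ic}F=0$ and, for columns $p\le c$, $\sum_iX_{ip}\partial_{ic}F=0$. These identities hold as tempered distributions, and hence coefficient by coefficient.

Fix $B$ with $|B|\le D-1$. It has at least $n-D$ zero rows, and by symmetry they contribute equally to the first identity at $B$. Applying Cauchy–Schwarz to the at most $D$ other rows gives
$$\sum_{i:B_i=0}\widehat F(B+\epsilon_{ic})^2\le\frac D{n-D}\sum_i\widehat{\partial_{ic}F}(B)^2.$$
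Summing over $B$ and $c$ bounds the weight of indices with a row of degree $1$ by $D^2/(n-D)$.

For $|B|\le D-2$, the second identity reads
$$\sqrt{1+\delta_{pc}}\sum_{i:B_i=0}\widehat F(B+\epsilon_{ip}+\epsilon_{ic})=-\sum_{i:B_i\ne0}\widehat{\partial_{ip}\partial_{ic}F}(B)-\sum_{i:B_{ip}\ge1}\sqrt{B_{ip}}\,\widehat{\partial_{ic}F}(B-\epsilon_{ip}).$$
The terms on the left are again equal, so
$$\sum_{i:B_i=0}\widehat F(B+\epsilon_{ip}+\epsilon_{ic})^2\le\frac{2D}{n-D}\Big[\sum_i\widehat{\partial_{ip}\partial_{ic}F}(B)^2+\sum_{i:B_{ip}\ge1}\widehat{\partial_{ic}F}(B-\epsilon_{ip})^2\Big].$$
Sum over $B$ and $p\le c$. By (5), the weight of indices with a row of degree $2$ is at most $2D(D^2+kD)/(n-D)$. ∎

Next fix $t\in(0,1)$ and $D$. Take independent standard Gaussians $g_{i,\mu}$, indexed by rows $i$ and by $\mu\in\mathbb N^k$ with $0<|\mu|\le D$. Define
$$\widetilde\Phi=\sum_{|A|\le D}t^{|A|}\widehat F(A)\prod_{i:A_i\neq0}g_{i,A_i},$$
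and let $\tilde f$ be $\widetilde\Phi$ clipped to $[-1,1]$.

**Lemma 3.** *$\|\widetilde\Phi-\tilde f\|_2\le t^D+o(1)$, uniformly in $F$ and $k$.*

*Proof.* Let $\Phi=\sum_{|A|\le D}t^{|A|}\widehat F(A)H_A$ and $\zeta(x)=(|x|-1)_+^2$. Since $|T_tF|\le1$ and $\|\Phi-T_tF\|_2\le t^D$, we have $\mathbb E\zeta(\Phi)\le t^{2D}$. Convolving $\zeta$ with $N(0,\eta^2)$ gives a function $\zeta_\eta$ with $|\zeta_\eta-\zeta|\le\eta^2$ and $|\zeta_\eta'''|\le2/\eta$.

Replace $(H_\mu(x_i))_\mu$ by $(g_{i,\mu})_\mu$, one row at a time. At step $i$ the polynomial is $\Phi_0+\Phi_1$, where $\Phi_0$ does not involve row $i$ and $\Phi_1$ is linear in the family being replaced. Both families are centered and orthonormal. So the Taylor terms of $\zeta_\eta$ at $\Phi_0$ of order at most two have equal expectations before and after the step.

Row symmetry gives $\mathbb E\Phi_1^2\le D/n$. Both before and after the step, $\Phi_1$ is a polynomial of degree at most $D$ in independent Gaussians. Hypercontractivity therefore gives $\mathbb E|\Phi_1|^3\le(2^DD/n)^{3/2}$. Summing over the $n$ steps,
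$$\|\widetilde\Phi-\tilde f\|_2^2=\mathbb E\zeta(\widetilde\Phi)\le t^{2D}+2\eta^2+O_D(\eta^{-1}n^{-1/2}).$$
Take $\eta=n^{-1/6}$. ∎

We now prove the theorem. Put $r=\rho_a\rho_1^2$. Call a row $\mu$ *odd* if its degree in the columns of block $a$ is odd, and let $\nu(A)$ be the number of odd rows of $A$. Then $\widehat F(A)=0$ unless $\nu(A)$ is odd. Hence $\widetilde\Phi$ and $\tilde f$ change sign when all $g_{i,\mu}$ with odd $\mu$ are negated.

Condition on the other variables and apply (B1) to $\tilde f$ in the odd variables. By Lemma 3,
$$\sum_{|A|\le D}t^{2|A|}r^{\nu(A)}\widehat F(A)^2\le\beta(r)+2t^D+o(1).$$
Fix $D_0$, and let $n\to\infty$, then $D\to\infty$, then $t\to1$. This gives
$$\limsup_n\ \sup_F\sum_{|A|\le D_0}r^{\nu(A)}\widehat F(A)^2\le\beta(r).\tag{6}$$

An odd row of degree at least three contributes at most $\rho_a\rho_1^2=r$ to $R^A$. So $R^A\le r^{\nu(A)}$ whenever $A$ has no row of degree $1$ or $2$. Lemma 2 and (6) now give
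$$\sum_AR^A\widehat F(A)^2\le\beta(r)+\rho_1^{D_0}+o(1).$$
Let $D_0\to\infty$, apply Cauchy–Schwarz in (4), and use (3). Averaging over $\omega$ with (1) yields $1-\frac2\pi\Delta(s,s')\le\beta(r)+o(1)$, uniformly in $s,s'$. This is the claim. ∎

### B.3 Proof of Theorem 3

For fixed $k$, define the symmetric tensors $M(U)=n\sum_iu_i^{\otimes3}$ and
$$Z(X)_{pqc}=n^{-1/2}\sum_i\big(X_{ip}X_{iq}X_{ic}-\delta_{pq}X_{ic}-\delta_{pc}X_{iq}-\delta_{qc}X_{ip}\big).$$
The summands are the Hermite polynomials of degree three. So the covariance of $Z(X)$ does not depend on $n$, and $Z(X)$ converges in law to a nondegenerate Gaussian symmetric tensor.

**Lemma 4.** *For fixed $k$, $M(\Omega(X))-Z(X)\to0$ in probability.*

*Proof.* Let $\bar x$ be the mean row, and expand $n^{-1/2}\sum_i(x_i-\bar x)^{\otimes3}$. Since $\sqrt n\,\bar x=O_P(1)$ and $n^{-1}\sum_ix_ix_i^\top\to I$, the result is $Z(X)+o_P(1)$. The tensor $M(\Omega(X))$ is obtained from it by applying $\sqrt nL^{-1}$ in each slot, and $\sqrt nL^{-1}\to I$. ∎

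To prove the theorem, discard all blocks except $1$ and $a$. By (3) we may use the Gaussian model. Coordinate $c$ of $nU_{(a)}^\top\operatorname{diag}(P_1)$ is $\sum_pM(U)_{ppc}$, where $p$ runs over block 1. By Lemma 4, this polynomial is not identically zero for large $n$. The manifold of frames is connected and analytic, so the polynomial is nonzero almost everywhere. Equivariance is immediate, so $s^*$ is a rule.

Every $Z_{ppc}$ with $p$ in block 1 and $c$ in block $a$ is an eigenfunction of the noise in (4), with eigenvalue $r=\rho_a\rho_1^2$. For a unit vector $\omega$, the values of $\sum_{p,c}\omega_cM_{ppc}$ at $U$ and $U'$ thus converge to centered Gaussians with correlation $r$. Their signs differ with probability $\arccos(r)/\pi$, and (1) finishes the proof. ∎

### B.4 Proof of Theorem 4

It suffices to find, inside any subsequence, a further subsequence along which the conclusion holds. Put $r=\rho^3$ and $d=d_1$. Fix $\omega$ and define $F$ from $s_n$ as in B.2. For $f=f'=\operatorname{sgn}\langle\omega,s_n\rangle$, equivariance shows that $\varphi(\rho I)$ does not depend on $\omega$. So (1), (3) and (4) give $\sum_A\rho^{|A|}\widehat F(A)^2\to\beta(r)$.

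Pass to a subsequence along which the weight of indices with degree $l$ and exactly $j$ nonzero rows converges, for all $l,j$. Call the limit $w_{l,j}$. Lemma 2 gives $w_{l,j}=0$ for $l<3j$. Since $\nu(A)\le j$, (6) gives
$$\beta(r)=\sum w_{l,j}\rho^l\le\sum w_{l,j}r^j\le\beta(r).$$
Hence $w_{l,j}=0$ unless $l=3j$.

The function $\tilde f$ has mean zero. By Lemma 3, with the noise now acting on all variables,
$$\langle\tilde f,T_r\tilde f\rangle\ge\sum_{3j\le D}t^{6j}r^jw_{3j,j}-2t^D-o(1).$$
This is arbitrarily close to $\beta(r)$ when $t$ is near $1$ and $D$ is then large. By (B2) and $\mathbb E\tilde f=0$, the function $\tilde f$ is then arbitrarily close to the sign of a linear form. The linear part of such a sign has norm $\sqrt{2/\pi}$. The linear part of $\widetilde\Phi$ has limiting norm $t^3\sqrt{w_{3,1}}$. Therefore $w_{3,1}\ge2/\pi$.

By row symmetry, the part of $F$ with $(l,j)=(3,1)$ is a linear form in $Z(X)$. Pass to a subsequence along which these forms, normalized to variance one, converge to a form $\ell$, and $(s_n(\Omega(X)),Z(X))$ converges in law to $(\xi,Z)$. By equivariance, $\xi$ is uniform on the sphere. Uniform integrability gives
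$$\mathbb E[\operatorname{sgn}\langle\omega,\xi\rangle\,\ell(Z)]\ge\sqrt{2/\pi}=\mathbb E|\ell(Z)|.$$
Thus $\operatorname{sgn}\langle\omega,\xi\rangle=\operatorname{sgn}\ell(Z)$ almost surely.

By Lemma 4, $(\xi,Z)$ is also the limit of $(s_n(U),M(U))$, so its law is $O(d)$-invariant. Hence $\ell$ is invariant under the stabilizer of $\omega$, which means that
$$\ell(Z)=\kappa\langle\omega,\operatorname{tr}Z\rangle+\kappa'Z(\omega,\omega,\omega),\qquad(\operatorname{tr}Z)_c=\sum_pZ_{ppc}.$$
By invariance, the sign identity holds for each unit $\omega$ with the same $\kappa,\kappa'$. If $d=1$, the two terms are proportional and we may take $\kappa'=0$.

Let $d\ge2$. By Fubini's theorem and continuity in $\omega$, almost every tensor $Z$ admits a unit vector $\xi$ with
$$\langle\omega,\xi\rangle\big(\kappa\langle\omega,\operatorname{tr}Z\rangle+\kappa'Z(\omega,\omega,\omega)\big)\ge0\quad\text{for all unit }\omega.$$
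This is a closed condition on $Z$, so it holds for every $Z$. Take $Z\ne0$ traceless. Then $Z(\omega,\omega,\omega)$ is a spherical harmonic of degree three, so the left side integrates to zero and must vanish identically. This forces $\kappa'=0$.

In both cases $\xi=\operatorname{sgn}(\kappa)\operatorname{tr}Z/|\operatorname{tr}Z|$. Since $s^*(U)$ is the direction of $\operatorname{tr}M(U)$, the theorem follows. ∎

### B.5 Proof of Theorem 5

Theorems 2 and 3 apply along every sequence $\theta_n\to\theta\in(0,\pi/2]$. By compactness, both ratios tend to one uniformly on $[\delta,\pi/2]$, for each $\delta>0$.

Let $\theta<\delta<\pi/6$, and choose $l$ with $2l\theta\in[\delta,3\delta]$. By (2), uniformly in $\theta,s,s'$,
$$\frac{\Delta_\theta(s,s')}\theta\ge\inf_{x\in[\delta,3\delta]}\frac{\psi(x)}x-o(1).$$
The infimum tends to $\sqrt3$ as $\delta\to0$.

For the upper bound, fix $\omega$. The stationary process $t\mapsto\langle\omega,\operatorname{tr}M(U_t)\rangle$ is a cubic form in $(\cos t,\sin t)$, and is almost surely not identically zero. It has $N\le3$ zeros in $[0,\pi)$. A sign change between $0$ and $\theta$ requires a zero, so by stationarity it has probability at most $\theta\,\mathbb EN/\pi$. The law of $N$ does not depend on $\omega$, and (1) gives
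$$\Delta_\theta(s^*)\le\theta\,\mathbb EN.\tag{7}$$

By Lemma 4 applied to $[U,W]$, the coefficients converge to those of a Gaussian cubic form with covariance proportional to $\cos^3(t-t')$. This form almost surely has no repeated root, and it has on average $\sqrt3$ zeros in $[0,\pi)$ [17]. As $N$ is bounded, $\mathbb EN\to\sqrt3$. Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

### B.6 Proof of Theorem 6

PAP depends only on projectors, and each step commutes with permutations. Every summary vector of MAP is constant on the level sets of $\alpha$. By polynomial interpolation, its projection lies in the span of the $y_l$. When MAP succeeds, these projections span the eigenspace, so PAP succeeds as well.

In coordinates, $y_l=Uv_l$ with $v_l=\sum_i|u_i|^{2l}u_i$, and $v_0=0$ on frames. The power sums $p_2,\dots,p_{2d+1}$ are algebraically independent on the sum-zero hyperplane of $\mathbb R^{2d+1}$. So $p_3,p_5,\dots,p_{2d+1}$ are linearly independent on its unit sphere. Choose $d$ points of that sphere at which their evaluation matrix is nonsingular, and use them as columns with disjoint supports. The resulting frame has $\det(v_1,\dots,v_d)\ne0$. By analyticity, the determinant is nonzero almost everywhere.

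The $l$-th output is the direction of the component of $v_l$ orthogonal to $v_1,\dots,v_{l-1}$. Multiplying this component by the Gram determinant of $v_1,\dots,v_{l-1}$ gives a homogeneous polynomial in $U$ of degree
$$2\sum_{j=1}^{l-1}(2j+1)+(2l+1)=2l^2+2l-1.$$
Along $t\mapsto U_t$, its inner product with $\omega$ almost surely has at most this many zeros in $[0,\pi)$. The argument for (7) gives the stated bound. ∎
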